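\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\sloppy

\title{Sample Complexity of Exact Dictionary Learning\\ for Coefficients with Independent Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the exact identification of a uniformly random dictionary $D\in\R^{M\times N}$ from noiseless samples $Y=DX\in\R^{M\times P}$, where $M/N\to\alpha\in(0,1)$. The entries of $X$ are independent, and each is non-zero with probability $\rho\in(0,1)$. For Gaussian non-zero entries, Sakata and Kabashima predicted the sample complexity $N\alpha/(\alpha-\rho)$. We determine how far another distribution can lower this value. Suppose that the non-zero entries have a density with respect to a law whose base-$q$ digits are i.i.d.\ with normalized entropy $d\in(0,1)$, such as the Cantor law. We prove a sharp threshold at $P_{\rm c}=N\alpha/(\alpha-\rho d)$ for $\alpha>\rho d$. Above it, the Bayesian optimal scheme finds $D$ and $X$ exactly with high probability. Below it, and at every linear sample size if $\alpha\le\rho d$, every scheme fails with high probability to find even one column of $D$ exactly. Consequently, every constant between $1$ and the Gaussian value is the threshold of an atomless distribution, and $O(N)$ samples can suffice even for $\alpha\le\rho$. No distribution has a threshold below $N$. The proof rests on an exact formula for the fractal dimension of the law of $Y$.
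\end{abstract}

\section{Introduction}

Many signals can be written with a few elements, or atoms, of a suitable dictionary, and compressed sensing turns this property into a saving of measurements \cite{Donoho}. When no suitable dictionary is known, it must be inferred from examples. This task is called dictionary learning (DL) \cite{OF}. Its most basic limit is the sample complexity: the number of columns that $Y=DX$ must have before it determines the dictionary $D\in\R^{M\times N}$ and the sparse matrix $X\in\R^{N\times P}$.

Aharon et al.\ proved uniqueness from combinatorially many samples \cite{Aharon}, and their theorem was extended in \cite{HS,GH}. Spielman et al.\ treated square dictionaries with random coefficients \cite{SWW}, and Sitharam et al.\ related local uniqueness to combinatorial rigidity \cite{STW}. All of these results need each sample to use fewer than $M$ atoms. Independent component analysis has no such restriction, but it identifies $D$ exactly only from the whole distribution of the samples \cite{EK}.

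Sakata and Kabashima \cite{SK} considered the limit $M/N\to\alpha$, $P/N\to\gamma$, in which a fraction $\rho$ of the entries of $X$ is non-zero. Their replica calculation predicts perfect identification for
\begin{align}
\gamma>\gamma_{\rm S}=\frac{\alpha}{\alpha-\rho}
\label{eq:count}
\end{align}
when $\alpha>\rho$, and failure when $\alpha<\rho$; see also \cite{KMZ,KKMSZ}. The underlying ansatz was later found to be inexact \cite{MKMZ}, but (\ref{eq:count}) has a meaning of its own. It is the point at which $MP$ equations balance $MN+\rho NP$ unknowns. The calculation in \cite{SK} takes the non-zero entries to be Gaussian, whereas the model there admits any distribution $f$ without mass at the origin. This raises the question of how far (\ref{eq:count}) can be improved within the model.

When $D$ is known, Wu and Verd\'u showed that the R\'enyi information dimension governs the number of measurements for broad classes of signals \cite{WV1,WV2}. This suggests that a non-zero entry of dimension $d<1$ should count as $d$ unknowns. Such a count, however, proves neither possibility nor impossibility in DL. The known recovery theorems need a generic linear measurement, whereas the derivative of $(D,X)\mapsto DX$ depends on $X$, which now lies in a fractal null set. In the other direction, a smooth map can lower the dimension of a fractal set and still be injective on it, as the projection of a Brownian graph to the time axis shows.

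In this study, we prove that the modified count is nevertheless correct for $0<\alpha,\rho<1$ when $f$ has a density with respect to a law with i.i.d.\ digits and dimension $0<d<1$. The threshold for exact identification is then $\alpha/(\alpha-\rho d)$, or infinite if $\alpha\le\rho d$. To our knowledge, neither direction was known for any singular continuous $f$.

Our main tool is Hochman's theorem on self-similar measures in $\R^m$ \cite{Hochman}, whose one-dimensional version has been applied to interference channels \cite{SB}. We also use the local entropy averages of Hochman and Shmerkin \cite{HoSh} and a convolution argument of Shmerkin \cite{Shmerkin,ShSo}. Scalar products of self-similar variables have been studied by Fourier methods \cite{BY}. Here we need the joint law of all $MP$ entries of a matrix product, and we compute its dimension exactly.

\section{Problem setup}

We use the model of \cite{SK}, rescaled so that the atoms $D_1,\dots,D_N$ (the columns of $D$) are unit vectors in $\R^M$, $M\ge2$, and
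\begin{align}
Y=DX .
\end{align}
The dictionary is uniform subject to a convention that removes signs and permutations: the column sums are positive and decreasing. Its law therefore has a density with respect to $\sigma^N$, where $\sigma$ is the uniform law on the sphere. The entries of $X$ are independent of $D$ and of each other, with law $(1-\rho)\delta_0+\rho f$. We write $S\subset[N]\times[P]$ for the support of $X$ and $S_l\subset[N]$ for the support of its $l$-th column.

Fix an integer $q\ge2$. All entropies and logarithms are to base $q$. Let $\nu$ be the law of
\begin{align}
\sum_{j\ge1}\omega_jq^{-j},
\end{align}
where the digits $\omega_j\in\{0,\dots,q-1\}$ are i.i.d.\ with entropy $d\in(0,1)$. We call $f$ a {\em digit distribution of dimension $d$} if it is absolutely continuous with respect to the sum of the integer translates of such a $\nu$. The Cantor law is an example with $d=\ln2/\ln3$. Since no digit has probability one, there is $c_0>0$ such that
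\begin{align}
\nu([x,x+r])=O(r^{c_0})\quad\text{uniformly in }x.
\label{eq:frost}
\end{align}
In particular, $f$ has no point masses.

The distribution $f$ and the density $\rho\in(0,1)$ are fixed and known to the learner. ``With high probability'' (w.h.p.) refers to the limit $N\to\infty$ with $M/N\to\alpha\in(0,1)$ and $P/N\to\gamma\in(0,\infty)$. We seek the values of $\gamma$ for which $Y$ determines $D$ and $X$ exactly w.h.p.

\section{Bayesian optimal learning}

A learning scheme is a measurable map $Y\mapsto(\hat D,\hat X)$, with no restriction on its regularity or cost. The probability of exact identification is maximized by returning the largest point mass of the posterior distribution. We denote this maximum by $p_{\rm opt}$. Two simple facts hold for every $f$.

\begin{theorem}
\label{th:bayes}
(a) Let $(D',X')$ be drawn from the posterior, independently of $(D,X)$ given $Y$. Then $p_{\rm opt}\ge\Pr[(D',X')=(D,X)]$.

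(b) If $MP<N(M-1)$, then $\Pr[\hat D=D]=0$ for every scheme.
\end{theorem}

\noindent{\bf Proof:}
(a) Given $Y$, the probability of coincidence is the sum of the squared point masses of the posterior. This is at most the largest point mass.

(b) Fix $X$. The map $D\mapsto DX$ is analytic on a connected manifold of dimension $N(M-1)>MP$. Off a null set it has constant rank, so in local coordinates it forgets at least one coordinate. The set $\{D:\hat D(DX)=D\}$ meets each fiber at most once, and is null by Fubini's theorem.
\hfill$\Box$\\

By (b), no choice of $f$ gives a threshold below $\gamma=1$. By (a), success follows if the two replicas $(D,X)$ and $(D',X')$ coincide w.h.p. Each replica is distributed according to the prior, and $DX=D'X'$.

\section{Analysis}

We first compute the dimension of the law of $Y$ given $S$. Until Section~\ref{sec:random}, the sizes $M,N,P$ and the support $S$ are fixed, and constants may depend on them.

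\subsection{Dimension and coordinates}

A cube of {\em level} $t$ is a cell of the grid of side $q^{-t}$. We write $[y]_t$ for the level-$t$ cube containing $y$, and $H_t(y)$ for the entropy of $[y]_t$. A random vector $y$ with law $\lambda$ has {\em dimension} $\dim y=s$ if $\log\lambda(B(y,r))/\log r\to s$ almost surely as $r\to0$. We use the following standard facts \cite{Falconer,Young}.

Dimension $s$ means that $\lambda$ vanishes on sets of Hausdorff dimension less than $s$ and is carried by a set of packing dimension at most $s$. It is inherited by absolutely continuous laws and by countable mixtures. For bounded $y$, it implies $H_t(y)/t\to s$. The integer translates of $\nu$ have dimension $d$, and we fix a $\sigma$-compact set $K$ of packing dimension $d$ that carries them. Self-similar measures always have a dimension \cite{FH}. This covers all linear images of products of $\nu$ and the uniform law on $[0,1]$.

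Let $\Pi_V$ be the orthogonal projection with kernel $V$. Suppose that $y$ is bounded, that $y$ and $\Pi_Vy$ have dimensions, and that the conditional laws of $y$ on translates of $V$ have Hausdorff dimension $\dim V$. Then
\begin{align}
\dim y\ge\dim V+\dim\Pi_Vy .
\label{eq:super}
\end{align}
This follows from Fatou's lemma and the inequality $H_t(y)\ge H_t(\Pi_Vy)+H([y]_t\mid\Pi_Vy)-O(1)$.

We parametrize each atom by stereographic coordinates in $\R^{M-1}$, and collect these coordinates in $u\in\R^{N(M-1)}$. With $z=(u,X_S)$, we have $Y=F(z)$ for a rational map $F$ with integer coefficients and no real poles. A {\em cell measure} is a law of $z$ under which the integer parts are fixed and the fractional parts are independent, uniform for $u$ and distributed as $\nu$ for $X_S$. A law of $z$ is {\em admissible} if it is absolutely continuous with respect to the sum of all cell measures, and ``almost every $z$'' refers to this sum. The prior given $S$ is admissible.

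For a subspace $\Lambda\subset\R^S$, define
\begin{align}
R(\Lambda)=\max_{D,X}\ \dim\{\Delta X+D\Xi:\ \Delta_i\perp D_i,\ \Xi\in\Lambda\},
\label{eq:R}
\end{align}
where $D$ has unit columns, $X$ is any real matrix supported in $S$, and $\Delta\in\R^{M\times N}$. This is the generic rank of the derivative of $F$ on $\R^{N(M-1)}\oplus\Lambda$. For $A\subset S$, we write $R(A)=R(\R^A)$.

\begin{theorem}
\label{th:dim}
Under every admissible law, $Y$ has dimension
\begin{align}
\kappa(S)=\min_{A\subset S}\big\{R(A)+d\,|S\setminus A|\big\}.
\label{eq:kappa}
\end{align}
\end{theorem}

The proof needs three lemmas. The first says that approximate integer relations at a typical point are already generic relations. The second attributes any loss of dimension under a linear map to such relations. The third passes from linear to nonlinear maps.

\subsection{Three lemmas}

\begin{lemma}
\label{le:dioph}
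Let $J(z)$ be a matrix of rational functions with integer coefficients and no real poles. For almost every $z$, there is $C>0$ such that the following holds for all large $t$ and every subspace $V$. If integer vectors $v_1,\dots,v_j$ satisfy $\|v_i\|_\infty\le q^t$ and $\dist(J(z)v_i,V)\le q^{-Ct}$, then the generic rank of $J$ on their span is at most $\dim V$.
\end{lemma}

\noindent{\bf Proof:}
Fix a cell measure. For non-zero integer polynomials $g$ of bounded degree, $\Pr[|g(z)|\le r]=O(r^c)$ with constants independent of $g$. To see this, factor $g$ in its last variable $z_n$ as $g_1\prod_j(z_n-\zeta_j)$, where $g_1$ is the leading coefficient. If $|g|\le r<1$, then $|g_1|\le\sqrt r$ or some $|z_n-\zeta_j|\le r^{1/(2\deg g)}$. Induction on the number of variables and (\ref{eq:frost}) give the bound.

There are polynomially many such $g$ with coefficients bounded by $h$. By the Borel--Cantelli lemma, almost every $z$ thus satisfies $|g(z)|\ge h^{-C_1}$ for all of them and all $h\ge2$, where $C_1=C_1(z)$.

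Suppose that the generic rank is $r>\dim V$. Then some $r\times r$ minor of $[Jv_1,\dots,Jv_j]$ does not vanish identically. After a fixed denominator is cleared, it is an integer polynomial of bounded degree with coefficients $O(q^{rt})$. Its modulus at $z$ is therefore at least $q^{-C_2t}$. Projecting the columns onto $V$ makes the minor zero and changes it by $O(q^{(r-1-C)t})$. This is impossible for large $C$ and $t$.
\hfill$\Box$\\

Let $x\sim\nu^k$, and let $x^{(t)}$ be its truncation to $t$ digits. If $L:\R^k\to\R^m$ is linear and onto, the law of $Lx$ is self-similar for the maps $y\mapsto(y+L\omega)/q$, and it lies in no proper affine subspace. Hochman's theorem \cite[Theorem~1.5]{Hochman} then says that one of the following holds.
\begin{itemize}
\item[(H1)] $\dim Lx=m$.
\item[(H2)] $H_{Ct}(Lx^{(t)})/t\to\dim Lx$ for every integer $C>1$.
\item[(H3)] For some subspace $0\ne V\ne\R^m$, the conditional laws of $Lx$ on translates of $V$ almost surely have Hausdorff dimension $\dim V$.
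\end{itemize}
The remaining alternative in \cite{Hochman} is that $\dim Lx$ equals the similarity dimension $dk$. It implies (H2), because $x^{(t)}$ has entropy $dkt$.

\begin{lemma}
\label{le:linear}
Let $x\sim\nu^k$, and let $L$ be any linear map on $\R^k$. There is a subspace $V\subset L\R^k$ such that, for every $C>0$ and all large $t$,
\begin{align}
\dim Lx\ge\dim V+d\,(k-\dim\Lambda_t).
\label{eq:linear}
\end{align}
Here $\Lambda_t$ is the span of those $v\in\Z^k$ with $\|v\|_\infty\le q^t$ and $\dist(Lv,V)\le q^{-Ct}$.
\end{lemma}

\noindent{\bf Proof:}
We regard $L$ as a map onto its image and use induction on its rank. If the rank is zero or (H1) holds, take $V=L\R^k$, so that $\Lambda_t=\R^k$. If (H3) holds with a subspace $V_1$, let $V_2$ be the subspace obtained for $\Pi_{V_1}L$. Then $V=V_1\oplus V_2$ works by (\ref{eq:super}).

If (H2) holds, take $V=0$ and an integer $C'\ge C+2$. For large $t$, two values of $x^{(t)}$ whose images lie in the same cube of level $C't$ differ by an element of $\Lambda_t$. Choose $\dim\Lambda_t$ coordinates on which $\Lambda_t$ projects injectively. These coordinates and the cube determine $x^{(t)}$, so
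\[
H_{C't}(Lx^{(t)})\ge td\,(k-\dim\Lambda_t).
\]
This gives (\ref{eq:linear}) up to an error $o(1)$. The error can be dropped for large $t$, since the right side takes finitely many values.
\hfill$\Box$\\

The next lemma is a large-deviation form of the local entropy averages of \cite{HoSh}.

\begin{lemma}
\label{le:local}
Let $z\in[0,1]^n$ have independent coordinates, each uniform or distributed as $\nu$. Let $L:\R^n\to\R^m$ be linear, and let $0\le s<\dim Lz$. There are $\eta,c,t_0>0$ such that
\[
\Pr[G(z)\in E]\le q^{-ct}
\]
for every $C^1$ map $G$ whose derivative is within $\eta$ of $L$ on $[0,1]^n$, every $t\ge t_0$, and every union $E$ of at most $q^{st}$ cubes of level $t$.
\end{lemma}

\noindent{\bf Proof:}
Choose $\epsilon>0$ with $s+4\epsilon<\dim Lz$, a large integer $\tau$, and $\eta=q^{-\tau}$. The constants in $O(\cdot)$ below do not depend on $\tau$ or $G$. Put $Q_j=[G(z^{(j\tau)})]_{j\tau}$. Given $z^{(j\tau)}$, we have
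\[
G(z^{((j+1)\tau)})=G(z^{(j\tau)})+q^{-j\tau}L\tilde z+O(q^{-(j+1)\tau}),
\]
where $\tilde z$ consists of the remaining digits and has the law of $z$. Thus $Q_{j+1}$ has entropy at least $H_\tau(Lz)-O(1)\ge\tau(s+4\epsilon)$ given any value of $z^{(j\tau)}$. By concavity, the same holds given any value of $(Q_0,\dots,Q_j)$.

Given $Q_j$, the cube $Q_{j+1}$ has $O(q^{m\tau})$ possible values. The non-negative variables $-\log\Pr[Q_{j+1}\mid Q_0,\dots,Q_j]$ therefore have bounded conditional second moments, and their conditional means are at least $\tau(s+4\epsilon)$. Let $T=\lfloor t/\tau\rfloor$. The exponential Markov inequality, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that the observed sequence $(Q_0,\dots,Q_T)$ has probability at most $q^{-T\tau(s+3\epsilon)}$, except on an event of probability $e^{-c'T}$.

Each $Q_j$ lies within $O(q^{-j\tau})$ of $G(z)$. Hence at most $q^{st+O(T)}\le q^{st+\epsilon T\tau}$ sequences are compatible with $G(z)\in E$, provided that $\tau$ is large. We obtain $\Pr[G(z)\in E]\le e^{-c'T}+q^{s\tau-2\epsilon T\tau}$.
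\hfill$\Box$

\subsection{Proof of Theorem \ref{th:dim}}

We first show that $\kappa(S)$ is the minimum of
\[
\psi(\Lambda)=R(\Lambda)+d\,(|S|-\dim\Lambda)
\]
over all subspaces of $\R^S$. This is a familiar use of submodularity; compare \cite{ABRS}. Evaluating the four ranks at a common generic point gives
\[
\psi(\Lambda+\Lambda')+\psi(\Lambda\cap\Lambda')\le\psi(\Lambda)+\psi(\Lambda').
\]
Hence $\psi$ has a unique largest minimizer. By (\ref{eq:R}), $\psi$ is invariant under changes of sign of the rows and columns of $\Xi$, and so is this minimizer. The group of sign changes acts on different entries by different characters. Its invariant subspaces are therefore the coordinate subspaces $\R^A$.

{\em Lower bound.} It suffices to treat a cell measure, and we may assume $\kappa(S)>0$. Let $J$ be the derivative of $F$ at a point $z_0$ for which Lemma~\ref{le:dioph} holds. Let $W$ be the image under $J$ of the $u$-directions, and apply Lemma~\ref{le:linear} to the restriction of $\Pi_WJ$ to $\R^S$. The conditional laws of $Jz$ on translates of $W$ have densities. Thus (\ref{eq:super}) gives
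\[
\dim Jz\ge\dim(W\oplus V)+d\,(|S|-\dim\Lambda_t).
\]
Lemma~\ref{le:dioph}, applied to the unit vectors in the $u$-directions and the generators of $\Lambda_t$, gives $\dim(W\oplus V)\ge R(\Lambda_t)$. Therefore $\dim Jz\ge\psi(\Lambda_t)\ge\kappa(S)$.

Let $0\le s<\kappa(S)$. Conditioning on a small grid cube around $z_0$ and rescaling preserves the law of the remaining digits, so Lemma~\ref{le:local} applies to $F$ on that cube. At most $q^{st}$ cubes of level $t$ have mass at least $q^{-st}$ under the resulting law of $Y$. By the Borel--Cantelli lemma, $Y$ lies in such cubes for only finitely many $t$. Its law thus vanishes on sets of Hausdorff dimension less than $s$. Countably many of these small cubes cover almost every $z_0$, so the same holds without the conditioning.

{\em Upper bound.} Fix $A\subset S$. Near almost every $z$, the derivative of $F$ in $(u,X_A)$ has constant rank $R(A)$. By the rank theorem, $F$ is locally a smooth function of $X_{S\setminus A}$ and of $R(A)$ of its own components. Hence $Y$ lies in a countable union of Lipschitz images of subsets of $\R^{R(A)}\times K^{|S\setminus A|}$. This union has packing dimension at most $R(A)+d|S\setminus A|$.
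\hfill$\Box$

\subsection{Random supports}
\label{sec:random}

For a random support, the minimum in (\ref{eq:kappa}) is attained at one of the two extremes $A=\emptyset$ and $A=S$.

\begin{theorem}
\label{th:random}
Let $0<\alpha,\rho,d<1$ and $\gamma>1$. There is an integer $p$ such that the following hold w.h.p.\ when $P$ runs through multiples of $p$.

(a) If $\alpha(1-1/\gamma)>\rho d$, then $\kappa(S)=N(M-1)+d|S|$.

(b) If $\alpha(1-1/\gamma)<\rho d$, then $\kappa(S)=MP$.
\end{theorem}

\noindent{\bf Proof:}
Only the lower bounds need proof. For all $S$ outside an event of vanishing probability, we construct a random set $I\subset S$ such that, for every $e\in S$,
\begin{align*}
\text{(a)}&\quad R(I)=N(M-1)+|I|,&&\Pr[e\in I\mid S]\ge d;\\
\text{(b)}&\quad R(I)=MP,&&\Pr[e\in I\mid S]\le d.
\end{align*}
For each $A\subset S$, we then have $R(A)\ge N(M-1)+|A\cap I|$ in case (a), and $R(A)\ge MP-|I\setminus A|$ in case (b). Averaging over $I$ proves the theorem.

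{\em Parameters.} The hypotheses allow us to choose positive integers $a<b<p$ with
\begin{align*}
\text{(a)}&\quad b/p<1-1/\gamma,\quad a/b<\alpha,\quad \rho d<a/p<\rho;\\
\text{(b)}&\quad b/p>1-1/\gamma,\quad a/b>\alpha,\quad a/p<\rho d.
\end{align*}
We next choose $\epsilon>0$ small in terms of these ratios, and finally multiply $a,b,p$ by a large common integer. Put $h=p-b$. Partition the $P$ columns into blocks of size $p$, uniformly at random and independently of $S$.

{\em Hosts.} Each block has $h$ slots. An atom may fill a slot if its row of $S$ contains the whole block, which happens with probability $\rho^p$. Each atom fills at most one slot, and is then called a host of that block.

In case (a), the slots outnumber the atoms by $\Omega(N)$. Assigning the atoms one at a time makes every atom a host w.h.p., since each has $\Omega(N)$ blocks with a free slot to try. In case (b), the atoms outnumber the slots by $\Omega(N)$, and treating the blocks one at a time fills every slot w.h.p.

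{\em Labels.} In each block, call an atom typical if its row of $S$ has between $(\rho-\epsilon)p$ and $(\rho+\epsilon)p$ entries there. For large $p$, this has probability at least $1-\epsilon$. Each typical atom selects a uniformly random $a$-subset of these entries as its label. By Chernoff's bound, w.h.p.\ every $a$-subset of every block occurs as a label between $(1-2\epsilon)N/\binom pa$ and $(1+\epsilon)N/\binom pa$ times.

A {\em cycle} consists of $b$ atoms whose labels are the $b$ cyclic intervals of length $a$ in a cyclically ordered set $B$ of $b$ columns of the block. A {\em packet} consists of $p!$ cycles with disjoint sets of atoms, whose labels are obtained from those of one cycle by all permutations of the block. A packet uses each label exactly $b\,p!/\binom pa$ times. We can therefore form
\[
m_0=\lfloor(1-2\epsilon)N/(b\,p!)\rfloor
\]
disjoint packets in each block. The atoms to be used are chosen uniformly among those with each label, so a labeled atom is used with probability at least $1-4\epsilon$. Let $I$ be the set of entries in the labels of the atoms used.

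{\em Inclusion probabilities.} W.h.p., $S$ is such that all its rows have $(\rho+o(1))P$ entries and the construction fails with conditional probability at most $\epsilon$. Fix such an $S$ and an entry $e=(i,l)\in S$.

In case (a), put $I=\emptyset$ upon failure. By Chebyshev's inequality for sampling without replacement, atom $i$ is typical in the block of $l$ with probability at least $1-\epsilon$. Hence
\[
\Pr[e\in I\mid S]\ge\Big(\frac{(1-\epsilon)a}{(\rho+\epsilon)p}-\epsilon\Big)(1-4\epsilon)\ge d.
\]
In case (b), condition on success. Then
\[
\Pr[e\in I\mid S]\le\frac{a}{(1-\epsilon)(\rho-\epsilon)p}\le d.
\]

{\em Rank.} Suppose that the construction succeeds. Since (\ref{eq:R}) is a maximum, we may choose $X$ and $D$. Fix an $h\times p$ matrix $\Gamma$ whose maximal minors are all non-zero. Give the hosts of each block distinct rows of $\Gamma$ on that block, and set all other entries of $X$ to zero. The map $(\Delta,\Xi)\mapsto\Delta X+D\Xi$, with $\Xi\in\R^I$, now splits into a direct sum over the blocks. Each summand attains its maximal rank on a dense open set of dictionaries, so we may choose $D$ separately for each block.

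For each cycle, place its atoms in general position in an $a$-dimensional subspace $U\subset\R^M$. Each column in $B$ belongs to $a$ labels. The entries of the cycle are therefore mapped to a basis of $U\otimes\R^B$. Moreover, by the choice of $\Gamma$,
\begin{align}
\R^p={\rm row}(\Gamma)\oplus\R^B .
\label{eq:split}
\end{align}

In case (a), $a\,m_0\,p!\le aN/b<M$, so the subspaces $U$ can be chosen independent. The images of the cycles are then independent. By (\ref{eq:split}), their sum meets $\R^M\otimes{\rm row}(\Gamma)$ only in zero. The variables $\Delta_i$ of the hosts are mapped injectively into this last space. Thus each summand is injective, and $R(I)=N(M-1)+|I|$. The same identity follows for all subsets of $I$, including the empty set used upon failure.

In case (b), ignore the at most $h$ packets that contain a host of the block, and set every host equal to a fixed unit vector $v$. The hosts then give $v^\perp\otimes{\rm row}(\Gamma)$. One packet, with a common $U\ni v$ for all its cycles, gives $v\otimes\R^p$. Thus the image contains $\R^M\otimes{\rm row}(\Gamma)$. Since $a(m_0-h-1)p!\ge M$ for large $N$, the subspaces $U$ of the remaining cycles can be chosen to span $\R^M$. By (\ref{eq:split}), each summand is onto, and $R(I)=MP$.
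\hfill$\Box$

\section{Results}

\begin{theorem}
\label{th:main}
Let $0<\alpha,\rho<1$, and let $f$ be a digit distribution of dimension $d\in(0,1)$. Put
\begin{align}
\gamma_{\rm c}=\frac{\alpha}{\alpha-\rho d}
\end{align}
if $\alpha>\rho d$, and $\gamma_{\rm c}=\infty$ otherwise.

(a) If $\gamma>\gamma_{\rm c}$, the two replicas coincide w.h.p., and hence $p_{\rm opt}\to1$.

(b) If $\gamma<\gamma_{\rm c}$, then for every sequence of schemes, w.h.p.\ no column of $\hat D$ equals a column of $D$ up to sign.
\end{theorem}

In case (a), the mean squared errors per element used in \cite{SK} also tend to zero under the optimal scheme, since they do so for a posterior sample. For the error in $X$, this requires $f$ to have finite variance, and it follows by uniform integrability.

\subsection{Success above the threshold}

Theorems \ref{th:dim} and \ref{th:random} show that $(D,X)\mapsto DX$ loses no dimension when $\gamma>\gamma_{\rm c}$. This alone would still allow an uncountable posterior. To obtain uniqueness, we recognize the atoms among the directions along which the projection of a sample loses the most dimension. The last step in the following proof adapts the argument for projections of the one-dimensional Sierpi\'nski gasket in \cite{Hochman1}.

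\begin{lemma}
\label{le:dir}
Let $k\ge1$, $dk<M-1$, and $x\sim\nu^k$. For $\sigma^k$-almost every $B\in\R^{M\times k}$, every line $\ell$ through the origin satisfies
\[
\dim\Pi_\ell Bx\ge d(k-1).
\]
Equality is possible only if $\ell=\R Bv$ for some $v\in\Z^k$.
\end{lemma}

\noindent{\bf Proof:}
The generic rank of $B$ on a subspace $\Lambda$ is $\min(M,\dim\Lambda)$. The normalization of the columns does not affect this, because the relevant minors are affine in each column and the sphere affinely spans $\R^M$.

Take $B$ for which Lemma~\ref{le:dioph} holds with $J=B$ and a constant $C$. Apply Lemma~\ref{le:linear} to $\Pi_\ell B$ with the constant $2C$, and put $r_t=\dim\Lambda_t$. Lemma~\ref{le:dioph} for the subspace $V\oplus\ell$ gives $\dim V+1\ge\min(M,r_t)$. If $r_t=0$ or $r_t\ge M$, then (\ref{eq:linear}) gives dimension at least $dk$. Otherwise, it gives at least
\[
d(k-1)+(\dim V-r_t+1)+(1-d)(r_t-1),
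\]
and the last two terms are non-negative.

Equality thus forces $V=0$ and $r_t=1$ for all large $t$. Applying Lemma~\ref{le:dioph} at level $t+1$ to the generators of $\Lambda_t$ and $\Lambda_{t+1}$ and the subspace $\ell$ shows that $\Lambda_t=\Lambda_{t+1}$. A primitive integer vector $v$ on this line satisfies $\dist(Bv,\ell)\le q^{-2Ct}$ for all large $t$, so $Bv\in\ell$. Finally, $Bv\ne0$ by Lemma~\ref{le:dioph}.
\hfill$\Box$\\

\noindent{\bf Proof of Theorem \ref{th:main}(a):}
Choose $\gamma_0\in(\gamma_{\rm c},\gamma)$, and let $P_0\sim\gamma_0N$ be a multiple of the integer that Theorem~\ref{th:random} provides for $\gamma_0$. Call the first $P_0$ columns {\em early} and the other $P_1=P-P_0$ columns {\em late}. Let $S^0$ and $Y^0$ be the early parts of $S$ and $Y$, and put $\bar\rho=(\rho+\rho^2)/2$. We call $S$ {\em good} if the following hold.
\begin{itemize}
\item[(G1)] $\kappa(S^0)=N(M-1)+d|S^0|$.
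\item[(G2)] $0<d|S_l|<M-1$ for every $l$.
\item[(G3)] Each row of $S$ contains more than $\bar\rho P_1$ late columns, and any two rows share fewer than $\bar\rho P_1$.
\end{itemize}
By Theorem~\ref{th:random} and Chernoff's bound, $S$ is good w.h.p. It therefore suffices to show that, at fixed sizes, the replicas coincide almost surely on the event that their supports $S$ and $S'$ are both good.

Cover this event, up to a null set, by countably many events on which the supports and integer parts of both replicas are fixed and their prior densities are bounded. Condition on one such event of positive probability. The laws of $z$ and $z'$ are now bounded by constant multiples of cell measures $\mu$ and $\mu'$. This remains true after any further conditioning on an event of positive probability.

{\em Step 1: short lists.} Let $w$ consist of $u$ and the early entries of $X$, and define $w'$ in the same way. By (G1) and Theorem~\ref{th:dim}, $Y^0$ and $w$ have the same dimension. Since $Y^0$ is a Lipschitz function of $w$, and also of $w'$,
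\[
H([w]_t\mid[w']_t)\le H_t(w)-H_t(Y^0)+O(1)=o(t).
\]
Fix $\epsilon>0$. For each value of $[w']_t$, list the values of $[w]_t$ whose conditional probability is at least $q^{-\epsilon t}$. The list has at most $q^{\epsilon t}$ members. By Markov's inequality, it contains $[w]_t$ with probability tending to one as $t\to\infty$.

{\em Step 2: projecting a late sample.} Fix a late column $l$ and $i\in S_l$. Put $k=|S_l|$ and $k'=|S'_l|$, and let $x,x'$ be the non-zero parts of the $l$-th columns of $X,X'$. Let $\ell=\R D_i$, and let $L=\Pi_\ell D'_{S'_l}$, where $D'_{S'_l}$ is the submatrix with columns in $S'_l$. The matrix $L$ is a Lipschitz function of $(w,w')$, and
\begin{align}
Lx'=\sum_{j\in S_l\setminus\{i\}}x_j\,\Pi_\ell D_j .
\label{eq:proj}
\end{align}
Let $\delta(L)$ be the dimension of the image of $\nu^{k'}$ under the fixed matrix $L$. We claim that, almost surely,
\begin{align}
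\delta(L)\le d(k-1).
\label{eq:claim}
\end{align}

Suppose otherwise. For each matrix $L_0$ with $\delta(L_0)>d(k-1)$, choose $s$ strictly between these two numbers, and take the $\eta$-neighborhood of $L_0$ and the constant $c$ from Lemma~\ref{le:local}. Countably many of these neighborhoods cover all such matrices. Thus $L$ lies in one of them with positive probability. Condition on this event, and apply Step~1 with $\epsilon<\min(c,\,s-d(k-1))$.

By the law of large numbers for the digits, $(x_j)_{j\ne i}$ lies in a fixed family of at most $q^{(d(k-1)+\epsilon)t}$ cubes of level $t$, with probability tending to one. For each possible pair $([w]_t,[w']_t)$, fix a value of $(w,w')$ in these cubes whose matrix $L^*$ lies in the chosen neighborhood. By (\ref{eq:proj}), with probability tending to one, $L^*x'$ lies in a union $E$ of $O(q^{(d(k-1)+\epsilon)t})\le q^{st}$ cubes of level $t$. Both $L^*$ and $E$ depend only on the pair of cubes.

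Consider the event that $L^*x'\in E$ for at least one member of the list of $[w']_t$. We have shown that its probability tends to one. On the other hand, it depends only on $z'$. Under $\mu'$, the vector $x'$ is independent of $w'$, so Lemma~\ref{le:local} bounds the $\mu'$-measure of the event by $q^{(\epsilon-c)t}\to0$. This contradicts the bound on the law of $z'$ and proves (\ref{eq:claim}).

{\em Step 3: the dictionary.} Lemma~\ref{le:dir} gives $\delta(L)\ge d(k'-1)$, so $k'\le k$. Exchanging the replicas gives $k=k'$. Equality therefore holds in Lemma~\ref{le:dir}, and $D_i$ is parallel to $D'v$ for an integer vector $v$ supported in $S'_l$.

By Lemma~\ref{le:dioph}, $D'$ almost surely maps any two independent integer vectors to independent vectors. Hence $v$ is the same, up to a scalar, for all late $l$ with $i\in S_l$. If $v$ had two non-zero entries, the corresponding rows of $S'$ would share more than $\bar\rho P_1$ late columns, contrary to (G3). Thus each column of $D$ is a column of $D'$ up to sign. No two columns of $D$ are parallel, so the ordering and sign convention gives $D=D'$ almost surely.

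{\em Step 4: the coefficients.} This step is the usual argument for a known matrix \cite{WV1,WV2}. Let $x,x'\in\R^N$ now be the $l$-th columns of $X,X'$, for any $l$, so that $Dx=Dx'$. By (G2), $x'$ lies in a fixed set $\mathcal K=K^{S'_l}$ of Hausdorff dimension less than $M-1$.

Under $\sigma^N$, we have $\Pr[\|Dv\|\le r\|v\|]=O(r^{M-1})$ uniformly in $v\ne0$. This follows by conditioning on all atoms except one for which $|v_i|$ is largest. For fixed $x$ and $j\ge1$, cover $\{y\in\mathcal K:\|y-x\|\ge1/j\}$ by balls centered in this set, with radii $r_n$ such that $\sum_nr_n^{M-1}$ is arbitrarily small. A union bound shows that, almost surely, no point $y$ of this set has $Dy=Dx$. Under $\mu$, the dictionary is independent of $x$ and has a density with respect to $\sigma^N$. Hence $x'=x$ almost surely.
\hfill$\Box$

\subsection{Failure below the threshold}

Full dimension of $Y$ does not by itself prevent identification. We show that the contribution of all atoms but one has a density, which hides the remaining atom. The passage from full dimension to a density is the convolution argument of \cite{Shmerkin,ShSo}.\\

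\noindent{\bf Proof of Theorem \ref{th:main}(b):}
A learner may discard samples, so we may assume $1<\gamma<\gamma_{\rm c}$. Divide the atoms into a fixed number of groups of nearly equal size. If this number is large, the problem with one group removed still has compression rate below one and satisfies the hypothesis of Theorem~\ref{th:random}(b). Increase $P$ to a multiple of the corresponding $p$. W.h.p., the following then hold for every group: the support with that group removed has $\kappa=MP$, and each column of $S$ has at least two entries in the group.

Fix such an $S$. We show that any measurable guess equals a given atom $D_i$ with probability zero. By absolute continuity, it suffices to do so when $D\sim\sigma^N$ and the entries of $X_S$ are independent integer translates of $\nu$. Let $\xi_j^\top$ be the $j$-th row of $X$, and write
\[
Y=D_i\xi_i^\top+Y_1+Y_2 ,
\]
where $Y_1$ comes from the atoms outside the group of $i$, and $Y_2$ from the other atoms in that group. The three terms are independent.

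The characteristic function $\chi$ of $Y_2$ decays like a power. Indeed, let $\Theta\in\R^{M\times P}$ have an entry of largest modulus $T$ in column $l$. Choose an atom $j\ne i$ in the group with $j\in S_l$. The Fourier transform of the sphere satisfies $|\hat\sigma(v)|=O((1+\|v\|)^{-1/2})$, and
\[
|\chi(\Theta)|\le{\rm E}\,|\hat\sigma(\Theta\xi_j)| .
\]
Applying (\ref{eq:frost}) to $X_{jl}$ shows that $\|\Theta\xi_j\|\ge\sqrt T$ except with probability $O(T^{-c_0/2})$. Hence $|\chi(\Theta)|=O((1+\|\Theta\|)^{-c})$ for some $c\in(0,1/2)$.

By Theorem~\ref{th:dim}, $Y_1$ has dimension $MP$. Its law is thus a countable sum of finite measures $\lambda$ with $\lambda(B(y,r))=O(r^{MP-c})$ uniformly in $y$. Each of them has finite $(MP-2c)$-energy, that is,
\[
\int|\hat\lambda(\Theta)|^2\,\|\Theta\|^{-2c}\,{\rm d}\Theta<\infty .
\]
Therefore $\hat\lambda\chi$ is square integrable, and $Y_1+Y_2$ has a density.

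It follows that the law of $(D_i,Y)$ is absolutely continuous with respect to the product of $\sigma$ and Lebesgue measure. Since $\sigma$ has no point masses, the event that $D_i$ equals a given measurable function of $Y$ is null. A union over $i$, the columns of $\hat D$, and the two signs completes the proof.
\hfill$\Box$

\subsection{Phase diagram}

Theorem~\ref{th:main} moves the boundary of linear sample complexity in the $\alpha$--$\rho$ plane from the line $\alpha=\rho$ of \cite{SK} to the line $\alpha=\rho d$. For $\rho d<\alpha<\rho$, a typical sample uses more atoms than it has coordinates, and exact identification is nevertheless possible. For the Cantor law at $\alpha=0.5$ and $\rho=0.2$, the threshold is $1.337\ldots$, against $\gamma_{\rm S}=1.666\ldots$. At $\alpha=0.5$ and $\rho=0.7$, it is $8.56\ldots$.

Together with Theorem~\ref{th:bayes}(b), this determines how far (\ref{eq:count}) can be lowered. We set $\gamma_{\rm S}=\infty$ for $\alpha\le\rho$.

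\begin{corollary}
Let $0<\alpha,\rho<1$. For every $\gamma^*\in(1,\gamma_{\rm S})$ and $\epsilon>0$, there is an atomless $f$ whose sharp threshold for exact identification is $\gamma^*$, and whose distribution function is uniformly within $\epsilon$ of the standard Gaussian one. No $f$ allows exact identification for $\gamma<1$.
\end{corollary}

\noindent{\bf Proof:}
Take $q=2$ and biased bits of entropy $d=\alpha(1-1/\gamma^*)/\rho$, which lies in $(0,1)$. Give each dyadic interval of a sufficiently high level its Gaussian mass, and spread this mass inside the interval by a scaled copy of $\nu$. Both bits have positive probability, so the result is a digit distribution of dimension $d$. Theorem~\ref{th:main} gives $\gamma_{\rm c}=\gamma^*$. The last assertion is Theorem~\ref{th:bayes}(b).
\hfill$\Box$

\section{Summary}

We determined the sample complexity of exact, noiseless DL in the overcomplete model of \cite{SK} for digit distributions of dimension $0<d<1$. The threshold is $N\alpha/(\alpha-\rho d)$ for $\alpha>\rho d$, and no linear sample size suffices otherwise. The choice of the coefficient distribution can thus lower the constant in (\ref{eq:count}) to any value above $1$, but not below $1$. The proof reduces the dimension of the law of $Y$ to generic ranks, evaluates these ranks for random supports, and converts the two possible outcomes into uniqueness and absolute continuity.

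The results rely on observations of infinite precision and provide no efficient algorithm. The lower bound excludes exact identification, but it does not show that the mean squared error stays bounded away from zero as $N\to\infty$. The Gaussian case itself, which has $d=1$, is not covered. Whether the same threshold holds for every distribution of dimension $d$, without independent digits, remains open.

\end{document}
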